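# Sharp Strain Stability for Solid Harmonic Wavelet Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonwindowed solid harmonic scattering of fixed finite depth in dimension $n\ge3$. Under decay conditions on the radial profiles and a summability condition on the weights of the norm, the worst-case change of a nonzero transform under a bi-Lipschitz map of strain $\varepsilon\le 1$ is bounded above and below by multiples of $\varepsilon$. The map may rotate different regions by arbitrary angles. We also locate the stability threshold for the weights. With one nonzero profile for all degrees $\ell$, weights $\ell^a$, and at least two layers, the optimal modulus of continuity is $\varepsilon$ for $a<0$ and $\varepsilon^{1-a}$ for $0<a<1$. For $a=0$, Lipschitz continuity fails for a smooth profile.

## 1 General Notation

Throughout, $n\ge3$ and $\mathbb N=\{1,2,\dots\}$. We write $|\cdot|$ for Euclidean norms of vectors and operator norms of matrices, and $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. Balls $B(z,r)$ are closed. The mean of a periodic function $u$ is $\langle u\rangle$.

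For $\phi:\mathbb R^n\to\mathbb R^n$, put $L_\phi f=f\circ\phi$ and define the *strain*
$$\varepsilon(\phi)=\sup_{x\ne y}\left|\log\frac{|\phi(x)-\phi(y)|}{|x-y|}\right|.$$
A *deformation* is a map with $\varepsilon(\phi)\le1$. It is a bi-Lipschitz bijection, and $\varepsilon(\phi)$ is the essential supremum of $|\log s|$ over the singular values $s$ of $D\phi$. In particular,
$$\big\||\det D\phi|-1\big\|_\infty\le C\varepsilon(\phi),\qquad \big|\|L_\phi u\|_2-\|u\|_2\big|\le C\varepsilon(\phi)\|u\|_2. \tag{1}$$

Constants $C$ depend only on $n$ and the exponent $\delta$ in (6). Positive constants $c$, and those implicit in $\asymp$ and $O(\cdot)$, may also depend on the depth, profiles and weights.

## 2 Introduction

The author of [9] proved that wavelet scattering is stable under maps $x\mapsto x-\tau(x)$ with $\tau$ small in $C^2$. The authors of [3] treated finite depth, nonwindowed transforms. For the solid harmonic wavelets used in quantum chemistry [5], the main theorem of [1] states that
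$$\|S_2^kf-S_2^kL_{\mathrm{id}-\tau}f\|=O\big(K(\tau)\|f\|_2^2\big) \tag{2}$$
when $\tau\in C^2$ and $\|D\tau\|_\infty<\frac1{2n}$, where
$$K(\tau)=\|D\tau\|_\infty+\Big(\|D\tau\|_\infty\max\Big\{1,\log\frac{\sup_{x,y}|\tau(x)-\tau(y)|}{\|D\tau\|_\infty}\Big\}+\|D^2\tau\|_\infty\Big)^2 .$$
The norm in (2) gives degree $\ell$ the weight $2^{-\ell}$. This leaves two questions. The transform is invariant under rotations while $K(\tau)$ is not, so what is the correct cost of a deformation? And how strongly must high degrees be suppressed?

In related work, the authors of [11] lowered the regularity required in [9] to $C^{1+\alpha}$, $\alpha>0$. The authors of [6] showed that fine angular resolution destroys $\mathbf L^2$ stability of planar wave packet scattering, and found the Sobolev regularity of the input that restores it. Both measure deformations against translations and use a scalar modulus.

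## 3 Our Contributions

We replace $K(\tau)$ by the strain, for all deformations and for a larger class of profiles than in [1]. We also prove the reverse inequality for each individual deformation, provided the transform is nonzero (Corollary 9). For profiles of size $\ell^p$, the weights $2^{-\ell}$ can be replaced by $\ell^{-2p-\gamma}$ for every $\gamma>0$. At depth at least two, $\gamma=0$ fails in general, and for a fixed profile we find the optimal Hölder exponents beyond the threshold (Theorem 11). At the threshold itself, our bounds differ by a factor $\sqrt{\log(1/\varepsilon)}$. We do not optimize the dependence on depth.

The reduction to a commutator follows [9]. The commutator estimate uses the rigidity of near-isometries [8] and the square function method of [2, 13]. Our main step is to rotate the vector of wavelet coefficients by a different matrix at each position and scale, and to bound the error with no loss in $\ell$.

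## 4 Background and Basic Properties

### 4.1 Hyperspherical Harmonics

Let $\vec Y_\ell=(Y_{\ell,m})_{m=1}^{N(n,\ell)}$ be an orthonormal basis of the spherical harmonics of degree $\ell\in\mathbb N$, so that $N(n,\ell)\asymp\ell^{n-2}$. Let $\alpha_{n-1}$ be the area of $\mathbb S^{n-1}$, and set
$$Z_\ell(x)=\big(\alpha_{n-1}/N(n,\ell)\big)^{1/2}\,\vec Y_\ell(x/|x|).$$
If $\theta$ is the angle between $x$ and $y$, the addition theorem and Laplace's integral [10] give
$$Z_\ell(x)\cdot\overline{Z_\ell(y)}=\int(\cos\theta+iz\sin\theta)^\ell\,d\mu(z). \tag{3}$$
Here $\mu$ is the law of one coordinate of a uniform point of $\mathbb S^{n-2}$. It is symmetric, with support $[-1,1]$. In particular, $|Z_\ell|=1$.

There is a unitary representation $\pi_\ell$ of $O(n)$ with $Z_\ell(Rx)=\pi_\ell(R)Z_\ell(x)$. Identifying harmonic polynomials with traceless symmetric tensors shows that it is unitarily equivalent to a subrepresentation of $R\mapsto R^{\otimes\ell}$. Hence
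$$|\pi_\ell(R)-\pi_\ell(R')|\le\ell\,|R-R'|. \tag{4}$$

### 4.2 Solid Harmonic Wavelets

We collect the wavelets of degree $\ell$ in one vector:
$$\Psi_\ell(x)=g_\ell(|x|)\vec Y_\ell(x/|x|),\qquad \Psi_{j,\ell}(x)=2^{-nj}\Psi_\ell(2^{-j}x).$$
The assumptions of [1] are
$$|g_\ell(r)|,\ |g_\ell''(r)|\le\frac{A\ell^p}{(1+r)^{n+3}},\qquad |g_\ell'(r)|\le\frac{A\ell^p\,r}{(1+r)^{n+4}}. \tag{5}$$
Our standing assumption is weaker: each $g_\ell$ is real and locally Lipschitz on $(0,\infty)$, and for some fixed $\delta>0$,
$$|g_\ell(r)|+r|g_\ell'(r)|\le A_\ell(1+r)^{-n-\delta}. \tag{6}$$
Condition (5) implies (6) with $\delta=2$ and $A_\ell=2A\ell^p$.

For a profile $g$, Bochner's formula [15, Chapter IV] reads
$$\widehat\Psi_\ell(\xi)=c_\ell\,H_\ell(|\xi|/\ell)\,Z_\ell(\xi), \tag{7}$$
where $c_\ell=(-i)^\ell(2\pi/\ell)^{n/2}(N(n,\ell)/\alpha_{n-1})^{1/2}$ and
$$H_\ell(\rho)=\ell^{n/2}\int_0^\infty g(r)\,(\ell\rho r)^{1-n/2}J_{\ell+n/2-1}(\ell\rho r)\,r^{n-1}dr.$$
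Note that $C^{-1}\le\ell|c_\ell|\le C$.

**Lemma 1.** *Let $g$ satisfy (6), and put $G(t)=e^{nt/2}g(e^t)$ and $H(\rho)=\rho^{-n}g(1/\rho)$.*

*(a) If $g$ vanishes on $[2,\infty)$ and $|g|+r|g'|\le1$, then $|H_\ell(\rho)|\le C\min\{\rho,\rho^{-3/2}\}$ for all $\ell$.*

*(b) The numbers $\eta_\ell=\sup_\rho\rho^{n/2}|H_\ell(\rho)-H(\rho)|$ tend to zero. If $G$ is a Schwartz function, then $\eta_\ell=O(1/\ell)$.*

## 5 Solid Harmonic Nonwindowed Scattering

### 5.1 Weighted Scattering Norms

As in [1], define
$$\sigma_{j,\ell}f=|f*\Psi_{j,\ell}|,\qquad S_2^kf(\vec j,\vec\ell)=\|\sigma_{j_k,\ell_k}\cdots\sigma_{j_1,\ell_1}f\|_2^2 .$$
For weights $w_\ell\ge0$, let
$$\|s\|_w=\sum_{\vec\ell\in\mathbb N^k}\sum_{\vec j\in\mathbb Z^k}w_{\ell_1}\cdots w_{\ell_k}\,|s(\vec j,\vec\ell)|,\qquad \beta_\ell=\frac{w_\ell A_\ell^2}{\ell^2},\qquad\beta=\sum_\ell\beta_\ell .$$
The norm of [1] is the case $w_\ell=2^{-\ell}$.

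### 5.2 The Norm is Well-Defined

**Theorem 2.** *For $f\in\mathbf L^2(\mathbb R^n)$, we have $\sum_j\|f*\Psi_{j,\ell}\|_2^2\le CA_\ell^2\ell^{-2}\|f\|_2^2$. Consequently, $\|S_2^kf\|_w\le(C\beta)^k\|f\|_2^2$.*

We will also need a nonzero coefficient. Fix a nonnegative $\chi\in C_c^\infty(\mathbb R^n)$ with $\|\chi\|_2=1$. If $g_\ell\not\equiv0$, then for every $k$,
$$S_2^k\chi\big(\vec j,(\ell,\dots,\ell)\big)>0\quad\text{for some }\vec j. \tag{8}$$
Indeed, a nonzero, nonnegative $u\in\mathbf L^1\cap\mathbf L^2$ has $\widehat u\neq0$ near the origin. Thus for large $j$, $\sigma_{j,\ell}u$ is again such a function.

## 6 Rotation Equivariance and Local Rotations

If $\iota(x)=Rx+x_0$ with $R\in O(n)$, a change of variables gives
$$\pi_\ell(R)(\Psi_{j,\ell}*L_\iota f)=L_\iota(\Psi_{j,\ell}*f). \tag{9}$$
Hence $S_2^k$ is invariant under isometries; compare [1, Lemma 8]. We also have
$$S_2^k\big(f(2^p\,\cdot)\big)(\vec j,\vec\ell)=2^{-np}S_2^kf(\vec j+p,\vec\ell),\qquad p\in\mathbb Z, \tag{10}$$
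where $p$ is added to every entry of $\vec j$. A deformation is close to an isometry on each ball.

**Lemma 3** ([8])**.** *Let $\phi$ be a deformation with strain $\varepsilon$. There are matrices $R(z,r)\in O(n)$ such that*
$$|\phi(x)-\phi(z)-R(z,r)(x-z)|\le C\varepsilon r\quad\text{on }B(z,r).$$
*If $r\le r'$ and $|z-z'|\le r'$, then $|R(z,r)-R(z',r')|\le C\varepsilon(1+\log(r'/r))$.*

Put $R_j(x)=R(z,3n2^j)$, where $z$ is the center of the dyadic cube of side $2^j$ containing $x$. Then
$$|R_j(x)-R_{j+1}(x)|\le C\varepsilon. \tag{11}$$
Call $\Phi\in\mathbf L^1(\mathbb R^n;\mathbb C^{N(n,\ell)})$ *equivariant* if $\Phi(Rx)=\pi_\ell(R)\Phi(x)$ for all $R\in O(n)$. Identity (9) holds for every such filter. With $\Phi_j=2^{-nj}\Phi(2^{-j}\cdot)$, we measure its failure for $\phi$ by
$$\mathcal D_j[\Phi]f(x)=\pi_\ell(R_j(x))\,(\Phi_j*L_\phi f)(x)-(\Phi_j*f)(\phi(x)).$$

## 7 Stability Properties

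In this section $\phi$ is a deformation, and
$$d_k(\phi)=\sup_{\|f\|_2=1}\|S_2^kf-S_2^kL_\phi f\|_w .$$

### 7.1 Commutator Bounds

Fix a real, radial $q\in C_c^\infty$, supported in $B(0,1)$, with $\int q=0$ and $\int_0^\infty\widehat q(t\xi)^2\,dt/t=1$ for $\xi\neq0$. Put $q^t=t^{-n}q(\cdot/t)$ and $Q_tf=q^t*f$.

**Lemma 4.** *For every $t>0$,*
$$\sum_{j\in\mathbb Z}\|Q_{2^jt}L_\phi f-L_\phi Q_{2^jt}f\|_2^2\le C\varepsilon(\phi)^2\|f\|_2^2 .$$

The next bound involves only the support and the Fourier transform of the filter. Pointwise kernel bounds would lose powers of $\ell$ here.

**Lemma 5.** *Let $\Phi$ be equivariant and supported in $B(0,r)$, with $r\ge1$. Put $m_0=\|\widehat\Phi\|_\infty$ and $m_1=\||\xi|\widehat\Phi\|_\infty$. Then for every $j$,*
$$\|\mathcal D_j[\Phi]f\|_2\le C\varepsilon(\phi)\big(rm_1+\ell(1+\log r)m_0\big)\|f\|_2 .$$

**Theorem 6.** *For every $\ell\in\mathbb N$,*
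$$\sum_{j\in\mathbb Z}\|\sigma_{j,\ell}L_\phi f-L_\phi\sigma_{j,\ell}f\|_2^2\le CA_\ell^2\,\varepsilon(\phi)^2\|f\|_2^2 .$$

### 7.2 Lipschitz Continuity to Strain

We can now state the general stability result and its converse.

**Theorem 7.** *Assume (6) and $\beta<\infty$. For every $k\in\mathbb N$, every deformation $\phi$, and every $f\in\mathbf L^2(\mathbb R^n)$,*
$$\|S_2^kf-S_2^kL_\phi f\|_w\le C^k\beta^{k-1}\Big(\sum_{\ell}\beta_\ell\min\{1,\ell\,\varepsilon(\phi)\}\Big)\|f\|_2^2 .$$

**Theorem 8.** *Assume (6), $\beta<\infty$, and $w_\ell g_\ell\not\equiv0$ for some $\ell$. For each $k\in\mathbb N$ there is $c>0$ such that $d_k(\phi)\ge c\,\varepsilon(\phi)$ for every deformation $\phi$.*

**Corollary 9.** *Assume (6), $\sum_\ell w_\ell A_\ell^2/\ell<\infty$, and $w_\ell g_\ell\not\equiv0$ for some $\ell$. Then for each $k\in\mathbb N$, uniformly over all deformations,*
$$d_k(\phi)\asymp\varepsilon(\phi).$$

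Under (5), the summability condition holds for $w_\ell=2^{-\ell}$, and also for $w_\ell=\ell^{-2p-\gamma}$ with $\gamma>0$. If $\|D\tau\|_\infty\le\frac12$, then $\varepsilon(\mathrm{id}-\tau)\le2\|D\tau\|_\infty\le2K(\tau)$. Thus (2) follows.

**Example 1.** Let $\Omega$ generate the rotations of a coordinate plane, with $|\Omega|=1$. For small $s>0$, let $\phi(x)=\exp(s\log|x|\,\Omega)\,x$ and $\phi(0)=0$. Then
$$D\phi(x)=\exp(s\log|x|\,\Omega)\big(I+s\,\Omega xx^T/|x|^2\big),$$
and $\phi^{-1}$ has the same form with $-s$. So $\varepsilon(\phi)\le s$, and Corollary 9 gives $d_k(\phi)=O(s)$. However, $\|D\phi-R\|_\infty\ge1-s$ for every $R\in O(n)$, so no rigid motion brings $\phi$ within the scope of (2).

### 7.3 The Threshold for the Weights

We test stability on shears $\phi_h(x)=x+h(x_2)e_1$, where $h$ is smooth and periodic and $\|h'\|_\infty\le1$. These satisfy $\varepsilon(\phi_h)\le\|h'\|_\infty$. The following lemma says that deeper layers detect the mean of the first layer.

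**Lemma 10.** *Let $k\ge2$, and suppose $w_\ell g_\ell\not\equiv0$ for some $\ell$. There is $c>0$ such that for all such $h$ and all smooth periodic $f(x)=F(x_1)$,*
$$\langle|f|^2\rangle\,d_k(\phi_h)\ge c\sum_{j,\ell}w_\ell\big|\langle\sigma_{j,\ell}L_{\phi_h}f\rangle^2-\langle\sigma_{j,\ell}f\rangle^2\big|,$$
$$\langle|f|^2\rangle\sup_{\|u\|_2=1}\|S_2^ku\|_w\ge c\sum_{j,\ell}w_\ell\langle\sigma_{j,\ell}f\rangle^2 .$$

Let $\omega_k(\varepsilon)=\sup\{d_k(\phi):\varepsilon(\phi)\le\varepsilon\}$.

**Theorem 11.** *Let $k\ge2$ and $w_\ell=\ell^a$. Suppose that all $g_\ell$ equal one profile $g\not\equiv0$ satisfying (6). For all sufficiently small $\varepsilon>0$, the following hold.*

*(i) If $a<0$, then $\omega_k(\varepsilon)\asymp\varepsilon$.*

*(ii) If $0<a<1$, then $\omega_k(\varepsilon)\asymp\varepsilon^{1-a}$.*

*(iii) If $a=0$, then $\omega_k(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$. There is a smooth $g$, satisfying (5) with $p=0$, for which $\omega_k(\varepsilon)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

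*(iv) If $a\ge1$, then $\sup_{\|f\|_2=1}\|S_2^kf\|_w=\infty$.*

The lower bounds in (ii) and (iii) come from smooth shears with $K(\tau)=O(\varepsilon)$, so even (2) fails in those cases. Taking $g_\ell=\ell^pg$ in (iii) shows that the weights $\ell^{-2p}$ do not suffice under (5).

## 8 Future Work

We have not determined the exact power of the logarithm in Theorem 11(iii), or the optimal weights when $k=1$. The case $n=2$ needs a different argument, since we use $n/2>1$ in Appendix F and the full support of $\mu$ in Appendix J.

## A Proof of Lemma 1

Let $\nu=\ell+n/2-1$. We use the classical Mellin form of the Hankel transform (see, for example, [17]):
$$\rho^{n/2}H_\ell(\rho)=\frac1{2\pi}\int_{\mathbb R}\widehat G(s)\gamma_\ell(s)\rho^{-is}ds,\qquad\gamma_\ell(s)=\Big(\frac2\ell\Big)^{is}\frac{\Gamma(\frac{\nu+1+is}2)}{\Gamma(\frac{\nu+1-is}2)}. \tag{12}$$
To check it, write the left side as $\int_0^\infty G(\log\frac z{\ell\rho})J_\nu(z)\,dz$. For $G\in C_c^\infty$, insert Fourier inversion along $\operatorname{Im}s=1$, use the integral $\int_0^\infty J_\nu(z)z^{is}dz=\ell^{is}\gamma_\ell(s)$ from [16, §13.24], and shift the contour back. Since $|\gamma_\ell|=1$ on $\mathbb R$, Plancherel's theorem extends (12) to $G\in\mathbf L^2$. Under (6), we have $\|\widehat G\|_1\le C(\|G\|_2+\|G'\|_2)<\infty$, and both sides are continuous in $\rho$.

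(a) Here $\|\widehat G\|_1\le C$, so $|H_\ell(\rho)|\le C\rho^{-n/2}$. This suffices for $\rho\ge1/(2e)$. The inequality $|J_\nu(z)|\le(z/2)^\nu/\Gamma(\nu+1)$ from [16, §3.31] gives $z^{1-n/2}|J_\nu(z)|\le(z/2)^\ell/\ell!$. Hence, for $\rho\le1/(2e)$,
$$|H_\ell(\rho)|\le C\ell^{n/2}\frac{(\ell\rho)^\ell}{\ell!}\le C\ell^{n/2}(e\rho)^\ell\le C\rho .$$

(b) Replacing $\gamma_\ell$ by $1$ in (12) gives $\rho^{n/2}H(\rho)$. Since $\Gamma'(z)/\Gamma(z)=\log z+O(1/|z|)$ for $\operatorname{Re}z\ge1$, the derivative of $\arg\gamma_\ell(s)$ is
$$\log\big|1+(n/2+is)/\ell\big|+O(1/\ell).$$
Thus $|\gamma_\ell(s)-1|\le\min\{2,C(1+s^2)/\ell\}$. Both claims follow from $\eta_\ell\le\int|\widehat G||\gamma_\ell-1|$. ∎

## B Proof of Theorem 2

A smooth dyadic partition of unity in $|x|$ gives $\Psi_\ell=\sum_{s\ge0}\Psi^{(s)}$ in $\mathbf L^1$. Each $\Psi^{(s)}$ is equivariant and supported in $B(0,2^{s+1})$, and its profile $g$ satisfies $|g|+r|g'|\le CA_\ell2^{-s(n+\delta)}$. Rescaling, and applying (7) and Lemma 1(a), we get
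$$|\widehat{\Psi^{(s)}}(\xi)|\le CA_\ell\,\ell^{-1}2^{-s\delta}\min\{\zeta,\zeta^{-3/2}\},\qquad\zeta=2^s|\xi|/\ell. \tag{13}$$
Therefore $\sum_j|\widehat\Psi_\ell(2^j\xi)|\le CA_\ell/\ell$, and the first claim follows from Plancherel's theorem. The second follows by applying the first in each layer. ∎

## C Proof of Lemma 3

Normalize so that $z=\phi(z)=0$ and $r=1$. By polarization, $|\phi(x)\cdot\phi(y)-x\cdot y|\le C\varepsilon$ on the unit ball. The matrix $M$ with columns $\phi(e_i)$ therefore satisfies $|M^TM-I|\le C\varepsilon$ and $|M^T\phi(x)-x|\le C\varepsilon$. Write $M=R(M^TM)^{1/2}$ with $R\in O(n)$. Then $|M-R|\le|M^TM-I|$, which gives the first claim.

If $B(z,r)\subset B(z',r')$, subtracting the two approximations gives $|R(z,r)-R(z',r')|\le C\varepsilon r'/r$. For the second claim, double the radius of $B(z,r)$ until the ball contains $B(z',r')$. Apply this inequality at each doubling, and once more to the last ball and $B(z',r')$. ∎

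## D Proof of Lemma 4

We follow the method of [2, 13], keeping track of $\varepsilon=\varepsilon(\phi)$. All sums run over $t\in t_02^{\mathbb Z}$, for a fixed $t_0>0$. Let $\Theta_t$ have kernel
$$\theta_t(x,y)=q^t(\phi(x)-\phi(y))-q^t(x-y),$$
which vanishes for $|x-y|\ge3t$. With $b=|\det D\phi|$ and $F=L_\phi f$, a change of variables gives
$$L_\phi Q_tf-Q_tL_\phi f=\Theta_t(bF)+Q_t((b-1)F),\qquad\Theta_tb=-Q_t(b-1). \tag{14}$$
Plancherel's theorem gives $\sum_t\|Q_tu\|_2^2\le C\|u\|_2^2$. By (1), it thus suffices to prove $\sum_t\|\Theta_tu\|_2^2\le C\varepsilon^2\|u\|_2^2$.

We start with the kernel. Fix $x$ and set $E(y)=R(x,4t)^{-1}(\phi(y)-\phi(x))-(y-x)$. Since $q$ is radial,
$$\theta_t(x,y)=q^t(y-x+E(y))-q^t(y-x).$$
For $y,y'\in B(x,4t)$ with $d=|y-y'|\le t$, Lemma 3 gives $|E(y)|\le C\varepsilon t$. Comparing $R(y,d)$ with $R(x,4t)$, it also gives $|E(y)-E(y')|\le C\varepsilon d(1+\log(t/d))$. The bounds on $\nabla q$ and $D^2q$ now yield, for all $y,y'$,
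$$|\theta_t(x,y)|\le C\varepsilon t^{-n},\qquad|\theta_t(x,y)-\theta_t(x,y')|\le C\varepsilon t^{-n}(|y-y'|/t)^{1/2}. \tag{15}$$

Let $P_t$ be convolution with the dilate, at scale $t$, of a smooth probability density supported in $B(0,1)$. Put $K_t=\Theta_t-(\Theta_t1)P_t$. Its kernel satisfies (15) and the same support condition, and $K_t1=0$. Schur's test gives
$$\|K_tQ_s\|_{2\to2}\le C\varepsilon\min\{s/t,t/s\}^{1/2},$$
where we use $\int q=0$ for $s\le t$, and $K_t1=0$ for $s>t$. Writing $u=\int_0^\infty Q_s^2u\,ds/s$ and applying Cauchy–Schwarz, we obtain
$$\sum_t\|K_tu\|_2^2\le C\varepsilon^2\|u\|_2^2. \tag{16}$$

By (14), $(\Theta_t1)P_tb=-Q_t(b-1)-K_tb$, and $P_tb\ge e^{-n}$. For $t\le r$, the right side on $B(z,r)$ is unchanged if $b-1$ and $b$ are cut off to $B(z,4r)$. Hence (1) and (16) give
$$\sum_{t\le r}\int_{B(z,r)}|\Theta_t1|^2\le C\varepsilon^2r^n .$$
Carleson's inequality [14, Chapter II] states that if a measure $\lambda$ satisfies $\lambda(B(z,r)\times(0,r])\le Mr^n$ for all balls, then $\int|P_tu(x)|^2d\lambda(x,t)\le CM\|u\|_2^2$. Thus $\sum_t\|(\Theta_t1)P_tu\|_2^2\le C\varepsilon^2\|u\|_2^2$. Together with (16), this proves the lemma. ∎

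## E Proof of Lemma 5

Let $\varepsilon=\varepsilon(\phi)$ and $i=\lceil\log_2r\rceil$. By (4) and (11), replacing $R_j$ by $R_{j+i}$ changes $\mathcal D_j[\Phi]$ by at most $C\varepsilon\ell\,i\,m_0$ in norm. We then rescale space so that $2^{j+i}$ becomes the unit length. This preserves the strain and replaces $m_1$ by $2^im_1$. It remains to prove the bound $C\varepsilon(m_0+m_1)$ when $j=0$ and $r=1$.

For $u\in W^{1,2}(\mathbb R^n)$ and $x,y$ outside a null set, we have
$$|u(x)-u(y)|\le C|x-y|\big(\mathcal M|\nabla u|(x)+\mathcal M|\nabla u|(y)\big),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator [7]. As in [4], it follows that for deformations $\phi_1,\phi_2$ and a ball $B$,
$$\|u\circ\phi_1-u\circ\phi_2\|_{\mathbf L^2(B)}\le C\sup_B|\phi_1-\phi_2|\,\|\nabla u\|_2. \tag{17}$$
Summing squares extends (17) to vector-valued $u$ with the same constant.

Fix a unit dyadic cube $\mathcal Q$ with center $z$. Put $B=B(z,3n)$, $R=R(z,3n)$, and $\iota(x)=\phi(z)+R(x-z)$. Then $|\phi-\iota|\le C\varepsilon$ on $B$. On $\mathcal Q$, the function $\mathcal D_0[\Phi]f$ is unchanged if we replace $f$ by $f_{\mathcal Q}=f\,1_{B(\phi(z),3n)}$. Let $Tu=\Phi*u$. By (9), on $\mathcal Q$ we have
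$$\mathcal D_0[\Phi]f=\pi_\ell(R)\,T(f_{\mathcal Q}\circ\phi-f_{\mathcal Q}\circ\iota)+\big((Tf_{\mathcal Q})\circ\iota-(Tf_{\mathcal Q})\circ\phi\big).$$
By (17), the second term has $\mathbf L^2(\mathcal Q)$ norm at most $C\varepsilon m_1\|f_{\mathcal Q}\|_2$.

We bound the first term by duality. Let $v=T^*U$, where $U$ is supported in $\mathcal Q$ and $\|U\|_2=1$. Then $v$ is supported in $B(z,n)$, with $\|v\|_2\le m_0$ and $\|\nabla v\|_2\le m_1$. A change of variables gives
$$\int(f_{\mathcal Q}\circ\phi-f_{\mathcal Q}\circ\iota)\,\overline v=\int(f_{\mathcal Q}\circ\phi)\,\overline{\big(v-|\det D\phi|\;v\circ\iota^{-1}\circ\phi\big)}.$$
The last factor is supported in $B$. By (1) and (17), its norm is at most $C\varepsilon(m_0+m_1)$. Therefore
$$\|\mathcal D_0[\Phi]f\|_{\mathbf L^2(\mathcal Q)}\le C\varepsilon(m_0+m_1)\|f_{\mathcal Q}\|_2 .$$
The points $\phi(z)$ are $e^{-1}$-separated, so the balls $B(\phi(z),3n)$ have bounded overlap. Squaring and summing over $\mathcal Q$ finishes the proof. ∎

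## F Proof of Theorem 6

Let $\|f\|_2=1$ and $\varepsilon=\varepsilon(\phi)$, and write $\mathcal N(\Phi)=(\sum_j\|\mathcal D_j[\Phi]f\|_2^2)^{1/2}$. Since $\pi_\ell$ is unitary,
$$|\sigma_{j,\ell}L_\phi f-L_\phi\sigma_{j,\ell}f|\le|\mathcal D_j[\Psi_\ell]f|.$$
It therefore suffices to prove $\mathcal N(\Psi_\ell)\le CA_\ell\varepsilon$.

Take the pieces $\Psi^{(s)}$ from Appendix B. We have $\Psi^{(s)}=\int_0^\infty\Psi^{(s)}*q^t*q^t\,dt/t$, with strong convergence of the convolution operators. By Minkowski's inequality and Fatou's lemma,
$$\mathcal N(\Psi_\ell)\le\sum_{s\ge0}\int_0^\infty\mathcal N(\Psi^{(s)}*q^t*q^t)\frac{dt}t. \tag{18}$$

Fix $s$, write $t=2^su/\ell$, and let $\Phi=\Psi^{(s)}*q^t$. This filter is equivariant and supported in the ball of radius $r=2^{s+1}(1+u)$. With $\zeta$ as in (13), we have $|\widehat q(t\xi)|\le C\min\{(u\zeta)^2,(u\zeta)^{-2}\}$. So (13) gives
$$m_0\le CA_\ell2^{-s\delta}\ell^{-1}\min\{u^{3/2},u^{-1}\},\qquad m_1\le CA_\ell2^{-s\delta}2^{-s}\min\{u^{1/2},u^{-2}\}.$$
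Next, we have the identity
$$\mathcal D_j[\Phi*q^t]f=\pi_\ell(R_j)\,\Phi_j*\big(Q_{2^jt}L_\phi f-L_\phi Q_{2^jt}f\big)+\mathcal D_j[\Phi]\,Q_{2^jt}f .$$
Apply Lemma 4 to the first term. Apply Lemma 5 and $\sum_j\|Q_{2^jt}f\|_2^2\le C$ to the second. The result is
$$\mathcal N(\Phi*q^t)\le C\varepsilon\big(rm_1+\ell(1+\log r)m_0\big)\le CA_\ell\,\varepsilon\,(1+s)2^{-s\delta}\min\{u^{1/2},u^{-1/2}\}.$$
This is integrable against $dt/t=du/u$ and summable in $s$, so (18) gives the claim. ∎

## G Proof of Theorem 7

Let $\|f\|_2=1$ and $\varepsilon=\varepsilon(\phi)$, and fix $\vec\ell$. Let $U_iu=(\sigma_{j,\ell_i}u)_{j\in\mathbb Z}$, acting componentwise on square summable families of $\mathbf L^2$ functions. With $\lambda_i=CA_{\ell_i}/\ell_i$, Theorems 2 and 6 give
$$\|U_iu-U_iv\|\le\lambda_i\|u-v\|,\qquad\|U_iL_\phi u-L_\phi U_iu\|\le\lambda_i\ell_i\varepsilon\|u\|.$$
Put $U=U_k\cdots U_1$ and $\lambda=\lambda_1\cdots\lambda_k$. Moving $L_\phi$ through one layer at a time, we get
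$$\|UL_\phi f-L_\phi Uf\|\le\lambda\,\varepsilon\sum_i\ell_i .$$
By (1), the sequences $(S_2^kf(\cdot,\vec\ell))^{1/2}$ and $(S_2^kL_\phi f(\cdot,\vec\ell))^{1/2}$ then differ by at most $C\lambda\varepsilon\sum_i\ell_i$ in $\ell^2(\mathbb Z^k)$. Each has norm at most $C\lambda$. Cauchy–Schwarz gives
$$\sum_{\vec j}\big|S_2^kf(\vec j,\vec\ell)-S_2^kL_\phi f(\vec j,\vec\ell)\big|\le C\lambda^2\sum_{i=1}^k\min\{1,\ell_i\varepsilon\}.$$
Multiply by $w_{\ell_1}\cdots w_{\ell_k}$, sum over $\vec\ell$, and absorb the factor $k$ into $C^k$. ∎

## H Proof of Theorem 8

We first reduce to linear maps. Suppose that $M=D\phi(x_0)$ exists, and let $\phi_p(x)=2^p(\phi(x_0+2^{-p}x)-\phi(x_0))$. Translation invariance and (10) give $d_k(\phi_p)=d_k(\phi)$. As $p\to\infty$, we have $L_{\phi_p}f\to L_Mf$ in $\mathbf L^2$, first for $f\in C_c$ and then for all $f$ by density. Fatou's lemma gives $d_k(M)\le d_k(\phi)$.

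By $O(n)$ invariance, we may take $M=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$ with $t:=|t_1|=\max_i|t_i|\in(0,1]$. We must show $d_k(M)\ge ct$. Since $d_k(M^{-1})=\det M\cdot d_k(M)$ and $e^{-n}\le\det M\le e^n$, we may assume $t_1=t$.

The number $\Lambda=\sup_{\|f\|_2=1}\|S_2^kf\|_w$ is finite and positive, by Theorem 2 and (8). The same supremum for $S_2^kL_M$ equals $\Lambda/\det M$. Hence
$$d_k(M)\ge\Lambda\,|1-(\det M)^{-1}|. \tag{19}$$

By (8), some weighted coefficient $s(f)=w_\ell^k\,S_2^kf(\vec j,(\ell,\dots,\ell))$ has $s(\chi)>0$. Put $\chi_m=(\det M)^{m/2}L_{M^m}\chi$. Since the later layers are bounded,
$$s(\chi_m)=O\Big(\int|\widehat\Psi_\ell(2^{j_1}M^m\xi)|^2|\widehat\chi(\xi)|^2d\xi\Big).$$
We have $|M^m\xi|\ge e^{mt}|\xi_1|$, and $\widehat\Psi_\ell$ vanishes at infinity. By dominated convergence there is $T\ge1$, independent of $M$, such that $s(\chi_m)\le s(\chi)/4$ whenever $mt\ge T$. Take $m=\lceil T/t\rceil\le(T+1)/t$.

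If $(\det M)^{-m}\ge2$, then (19) gives $d_k(M)\ge\Lambda(\log2)/m\ge ct$. Otherwise $s(L_{M^m}\chi)\le s(\chi)/2$, and $\|L_{M^i}\chi\|_2^2\le2$ for $0\le i\le m$. In that case,
$$\frac{s(\chi)}2\le\sum_{i=0}^{m-1}\|S_2^kL_{M^i}\chi-S_2^kL_{M^{i+1}}\chi\|_w\le2m\,d_k(M),$$
and again $d_k(M)\ge ct$. ∎

## I Proof of Lemma 10

By (8), fix a path $(\vec j',\vec\ell')$ of length $k-1$ and positive weight with $S_2^{k-1}\chi(\vec j',\vec\ell')>0$. Let $\lambda=2^p\to\infty$ and $\chi^\lambda=\chi(\cdot/\lambda)$. For continuous periodic $u$ and fixed $j,\ell$,
$$\|\sigma_{j,\ell}(u\chi^\lambda)-\chi^\lambda\sigma_{j,\ell}u\|_2\le\|u\|_\infty\int|\Psi_{j,\ell}(y)|\,\|\chi^\lambda(\cdot-y)-\chi^\lambda\|_2\,dy=o(\lambda^{n/2}).$$
Thus $v_\lambda=(\sigma_{j,\ell}(u\chi^\lambda))(\lambda\,\cdot)$ equals $\chi\cdot(\sigma_{j,\ell}u)(\lambda\,\cdot)+o(1)$ in $\mathbf L^2$. The main term has fixed compact support and converges weakly to $\langle\sigma_{j,\ell}u\rangle\chi$.

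On functions with fixed compact support, convolution with an $\mathbf L^1$ kernel is a compact operator. So the second layer applied to $v_\lambda$ converges strongly, and hence so do the later layers. By (10),
$$\lambda^{-n}S_2^k(u\chi^\lambda)\big((j,\vec j'+p),(\ell,\vec\ell')\big)\longrightarrow\langle\sigma_{j,\ell}u\rangle^2\,S_2^{k-1}\chi(\vec j',\vec\ell').$$
Apply this to $u=f$ and $u=L_{\phi_h}f$. Since $h$ is bounded, $\|L_{\phi_h}(f\chi^\lambda)-\chi^\lambda L_{\phi_h}f\|_2=o(\lambda^{n/2})$. Also, $\lambda^{-n}\|f\chi^\lambda\|_2^2\to\langle|f|^2\rangle$. Testing on $f\chi^\lambda$ and applying Fatou's lemma to the sum over $(j,\ell)$ gives both inequalities. ∎

## J Proof of Theorem 11

Here we may take $\beta_\ell\asymp\ell^{a-2}$. Theorem 7 gives all the upper bounds, and Theorem 8 gives the lower bound in (i).

**The limit of high degree.** Fix $0<t_0<t_1$. Call $(j,\ell)$ *admissible* if $\ell$ is even and $2^j/\ell\in[t_0,t_1]$. For large $j$ there are $\asymp2^j$ admissible degrees, each with $|c_\ell|^2\asymp4^{-j}$.

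Let $T_{j,\ell}$ be the operator with multiplier $H(2^j|\xi|/\ell)Z_\ell(\xi)$. On periodic functions $u$ with spectrum in $\{|\xi|\ge1\}$, it is bounded in mean square, uniformly over admissible pairs. For such $u$, (7) and Lemma 1(b) give
$$|c_\ell|^{-1}\langle\sigma_{j,\ell}u\rangle=\langle|T_{j,\ell}u|\rangle+O\big(\eta_\ell\langle|u|^2\rangle^{1/2}\big). \tag{20}$$

Let $u(x_1,y)=\sum_{m\ne0}\sum_pa_{mp}e^{i(mx_1+py)}$ with $\sum|a_{mp}|<\infty$, and put $u_j(x)=u(x_1,2^{-j}x_2)$. Suppose $j\to\infty$ along admissible pairs, with $2^j/\ell\to t$. We claim that, uniformly in $x_1$ and $y=2^{-j}x_2$,
$$|T_{j,\ell}u_j|^2\longrightarrow\int\Big|\sum_{m,p}a_{mp}H(t|m|)\,e^{izp/(tm)}e^{i(mx_1+py)}\Big|^2d\mu(z). \tag{21}$$
Since $\ell$ is even, $Z_\ell(me_1+2^{-j}pe_2)=Z_\ell(e_1+2^{-j}(p/m)e_2)$. The signed angle $\theta$ between two vectors of the latter form satisfies $\ell\theta\to(p/m-p'/m')/t$. By (3), the inner product of the corresponding values of $Z_\ell$ tends to $\int e^{iz(p/m-p'/m')/t}d\mu(z)$. Expanding the square and using dominated convergence proves (21).

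**Parts (ii) and (iv).** Choose $[t_0,t_1]$ on which $H$ has no zero. Let $f(x)=\cos x_1$ and $h(x_2)=\sin(2^{-j}x_2)$, so that $\varepsilon(\phi_h)\le2^{-j}$. Along any sequence as above, (20) gives
$$|c_\ell|^{-1}\langle\sigma_{j,\ell}f\rangle\to\tfrac2\pi|H(t)|.$$
Applying (20) and (21) with $u=\cos(x_1+\sin y)$ gives
$$|c_\ell|^{-1}\langle\sigma_{j,\ell}L_{\phi_h}f\rangle\to|H(t)|\,\Big\langle\Big(\int\cos^2\big(x_1+\sin y\cos(z/t)\big)\,d\mu(z)\Big)^{1/2}\Big\rangle .$$
By Cauchy–Schwarz, the last mean is at least
$$\Big\langle\int\big|\cos\big(x_1+\sin y\cos(z/t)\big)\big|\,d\mu(z)\Big\rangle=\frac2\pi .$$
The inequality is strict, because near $(x_1,y)=(0,\pi/2)$ the integrand is not constant in $z\in[-1,1]$. By compactness of $[t_0,t_1]$, all admissible pairs with $j$ large satisfy
$$\langle\sigma_{j,\ell}L_{\phi_h}f\rangle^2-\langle\sigma_{j,\ell}f\rangle^2\ge c\,4^{-j},\qquad\langle\sigma_{j,\ell}f\rangle^2\ge c\,4^{-j}.$$
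The first bound and Lemma 10 give $d_k(\phi_h)\ge c\,2^{j(a-1)}$. Choosing $\varepsilon/2<2^{-j}\le\varepsilon$ proves (ii). The second bound and Lemma 10 prove (iv), since $\sum_{j\ge0}2^{j(a-1)}$ diverges for $a\ge1$.

**Part (iii).** We arrange that the wavelet coefficients of $f$ vanish on a slab. There the modulus responds to a perturbation at first order, with no cancellation.

Let $\kappa$ be the fourth derivative of a nonzero, even, nonnegative function in $C_c^\infty(-\frac12,\frac12)$. Set $g(r)=r^{-n}\widehat\kappa(1/r)$, so that $H=\widehat\kappa$. Since $\widehat\kappa$ is Schwartz and vanishes to fourth order at zero, $g$ satisfies (5) with $p=0$, and $G$ is Schwartz. Also, $H>0$ on $[t_0,t_1]:=[1,2]$.

Let $F$ be smooth, odd and $2\pi$-periodic, supported in $[-1,1]+2\pi\mathbb Z$, and nonnegative and not identically zero on $[0,1]$. Its Fourier coefficients satisfy $F_0=0$ and $F_1\neq0$. Put $f(x)=F(x_1)$. For admissible pairs, with $t=2^j/\ell$,
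$$T_{j,\ell}f=\big(t^{-1}\kappa(\cdot/t)*F\big)(x_1)\,Z_\ell(e_1).$$
This vanishes for $x_1\in E=[2,2\pi-2]+2\pi\mathbb Z$, and $\langle|T_{j,\ell}f|\rangle\ge|F_1H(t)|\ge c$.

Next apply (21) to $u=F'(x_1)e^{iy}$. Up to the factor $e^{iy}$, the inner sum is
$$\sum_{m\neq0}imF_mH(t|m|)e^{imx_1}e^{iz/(tm)}.$$
As a function of $z$, this is the Fourier transform of a compactly supported finite measure, whose atom for $m=1$ is nonzero. It is therefore entire and not identically zero, so the limit in (21) is positive for all $x_1$ and $t\in[1,2]$. By continuity and compactness,
$$\big|T_{j,\ell}\big(F'(x_1)e^{i2^{-j}x_2}\big)\big|\ge c \tag{22}$$
everywhere, for all admissible pairs with $j$ large.

Let $\mathcal J$ be the set of even $j$ with $\varepsilon^{-0.6}\le2^j\le\varepsilon^{-0.7}$, and let $M=|\mathcal J|\asymp\log(1/\varepsilon)$. Using the complex Riesz product of [12], define
$$h'(x_2)=\frac\varepsilon2\operatorname{Im}\prod_{j\in\mathcal J}\big(1+iM^{-1/2}\cos(2^{-j}x_2)\big).$$
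The product has modulus at most $\sqrt e$, so $\|h'\|_\infty\le\varepsilon$. The sums $\sum_{j\in\mathcal J}d_j2^{-j}$ with $d_j\in\{0,\pm1\}$ are distinct. Hence $h'$ has mean zero, and its coefficient at frequency $2^{-j}$ is $\varepsilon/(4\sqrt M)$. Let $h$ be its primitive of mean zero, and $h_j$ the coefficient of $h$ at $2^{-j}$. Then
$$|h_j|=\frac{\varepsilon2^j}{4\sqrt M}\quad(j\in\mathcal J),\qquad\|h\|_\infty\le2\pi\varepsilon^{0.3}.$$

Fix an admissible pair with $j\in\mathcal J$. Taylor's formula gives $L_{\phi_h}f=F(x_1)+h(x_2)F'(x_1)+O(\varepsilon^{0.6})$, and each term has mean zero in $x_1$. Moreover, $\eta_\ell=O(1/\ell)=O(\varepsilon^{0.6})$. So with $V=T_{j,\ell}(F+hF')$, equation (20) yields
$$|c_\ell|^{-1}\big(\langle\sigma_{j,\ell}L_{\phi_h}f\rangle-\langle\sigma_{j,\ell}f\rangle\big)=\langle|V|\rangle-\langle|T_{j,\ell}f|\rangle+O(\varepsilon^{0.6}).$$
For each $x_1$, the mean of $|V|$ in $x_2$ is at least the modulus of any Fourier coefficient of $V$ in $x_2$. For $x_1\notin E$, we use the coefficient at zero, which is $T_{j,\ell}f$. For $x_1\in E$, where $T_{j,\ell}f=0$, we use the coefficient at $2^{-j}$ and (22). This gives
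$$\langle|V|\rangle\ge\langle|T_{j,\ell}f|\rangle+c|h_j|.$$
Since $|h_j|\ge\varepsilon^{0.4}/(4\sqrt M)$, the error $O(\varepsilon^{0.6})$ is absorbed for small $\varepsilon$. Using $\langle\sigma_{j,\ell}f\rangle\ge c|c_\ell|$, we obtain
$$\langle\sigma_{j,\ell}L_{\phi_h}f\rangle^2-\langle\sigma_{j,\ell}f\rangle^2\ge c\,4^{-j}\,\frac{\varepsilon2^j}{\sqrt M}.$$
Now sum over the $\asymp2^j$ admissible degrees and the $M$ values of $j$. Lemma 10 gives $d_k(\phi_h)\ge c\,\varepsilon\sqrt M$, which proves (iii).

Finally, in both constructions $\|h\|_\infty\le1$ for small $\varepsilon$, and all frequencies of $h$ lie in $[-1,1]$. Bernstein's inequality gives $\|h''\|_\infty\le\|h'\|_\infty\le\varepsilon$. Thus $\tau=-h(x_2)e_1$ has $K(\tau)=O(\varepsilon)$, as stated after Theorem 11. ∎
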